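# Differentially-Private Multi-Tier Federated Learning: A Corrected Convergence Bound and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** M²FDP is a federated learning method that injects differential privacy noise at different tiers of a network according to a trust model. Its main convergence theorem, due to Lin, Chen, Han and Brinton, bounds the average squared gradient by two vanishing terms and a privacy gap. We show that this theorem is false as stated, on every network, so it has no proof at its stated strength. We give a short, self-contained proof of a corrected theorem for the same algorithm and step sizes, with one assumption fewer. For large horizons, the only weakening is in the coefficient of the first term, and the new coefficient has the optimal order in the horizon. With a different step size, the same argument gives convergence at rate $\mathcal O(1/\sqrt T)$ to a gap proportional to the square root of the noise level. A matching example shows that retuning the original schedule cannot remove this square root.

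**Index Terms:** Federated Learning, Differential Privacy, Hierarchical Networks, Non-Convex Optimization

## I. Introduction

In multi-tier federated learning (FL), devices train local models that are averaged along a tree of servers. Some servers may be untrusted, and differential privacy (DP) then calls for noise on the models they receive. In the M²FDP method of Lin, Chen, Han and Brinton [1], [2], noise is added where a model first leaves the trusted part of the tree. Theorem 1 of [1] is meant to quantify the effect on non-convex training. Any such analysis faces two difficulties:

- *Noise acts in two ways.* It moves the global model, and it moves the points at which devices compute their later gradients.
- *Noise scales with the step size.* Small steps suppress the noise, but they also limit how far the model can travel.

These lead to two questions:

1. *How much of the network structure does a convergence proof need to track?*
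2. *Which guarantee is true under the step sizes of [1], and which step sizes give convergence?*

### A. Related Work

The only argument we know for the theorem is the one in [1], and we know of no earlier correction. That argument expands a training round into nested sums over the tree. It then estimates an inner product, a gradient term and a noise term separately. Our Lemma 1 puts its decomposition of the noise variance in recursive form.

The descent argument and step-size tuning for non-convex stochastic gradient descent (SGD) are due to Ghadimi and Lan [3]. Tracking a virtual average of the local models comes from perturbed iterate analysis [4], [5]. The closest proof to ours is that of Yu, Yang and Zhu [6], who treat noiseless model averaging with bounded gradients on a star network. We use their overall scheme. Hierarchical versions without DP appear in [7], [8].

For centralized private gradient methods, stationarity bounds proportional to the square root of the noise level are known [9], [10]. Lower bounds for SGD-type methods that cover a whole range of step sizes appear in [11], [12]. Our Proposition 2 uses the familiar split into small and large steps.

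### B. Outline and Summary of Contributions

- We prove a corrected form of the theorem (Theorem 1) and a guarantee that does converge (Corollary 1). The network enters the descent argument through a single number, and device drift is handled by the triangle inequality. No bound on the SGD variance is needed (Sec. IV).
- We disprove the original statement (Proposition 1) and show that removing its restriction on the step-size parameter does not repair it (Proposition 2). The same examples show that the corrected first coefficient and the square-root gap have the right order (Sec. V).

Secs. II and III describe the model. The Appendix contains complete proofs, which use no result of [1]. We study convergence only and do not examine the privacy guarantee.

## II. Preliminaries and System Model

### A. Multi-Tier Network System Model

The network is a rooted tree with layers $\mathcal S_0,\dots,\mathcal S_L$. The root is the cloud server, and the leaves $\mathcal S_L$ are the devices. Let $s_l$ be the smallest number of children of a node in layer $l$, and put $P_l=\prod_{i=l}^{L-1}s_i$, so that $P_L=1$.

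Each node is *secure* or *insecure*. Devices count as secure, and the parent of an insecure node is insecure.

Give the root weight $1$, and let each node divide its weight equally among its children. Write $\pi_c$ for the weight of node $c$, and $j\preceq c$ if device $j$ lies in the subtree of $c$. Then $\sum_{j\preceq c}\pi_j=\pi_c$.

### B. Machine Learning Model

Device $j$ has an empirical loss $F_j:\mathbb R^M\to\mathbb R$. The nested averages that define the global loss in [1] amount to
$$F=\sum_{j\in\mathcal S_L}\pi_jF_j .$$

## III. The M²FDP Methodology

### A. Training and Aggregations

The initial model $w^{(1)}$, the step sizes $\eta^t>0$ and the aggregation schedule are deterministic. Round $t\in\{1,\dots,T\}$ starts with every device model $x_j$ equal to $w^{(t)}$. It contains $K^t$ local steps, and we put $h_t=\eta^tK^t$.

**Local step.** Each device replaces $x_j$ by $x_j-\eta^tg_j$. Here $g_j$ is a mini-batch gradient whose conditional mean, given the past, is $\nabla F_j(x_j)$.

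**Aggregation to layer $l$.** Models are averaged up the tree as far as layer $l$. A node adds fresh noise to its upload exactly when it is secure and its parent is insecure. Each $c\in\mathcal S_l$ then broadcasts its average. The effect is
$$x_j\leftarrow\sum_{i\preceq c}\frac{\pi_i}{\pi_c}x_i+z_c\qquad(j\preceq c),\tag{1}$$
where $z_c$ is the averaged noise that reaches $c$. If $c$ is secure, so are all its descendants, and $z_c=0$.

Each local step is followed by at most one aggregation to an intermediate layer. The round ends with an aggregation to layer $0$, whose result is $w^{(t+1)}$. A round thus has at most $K^t+1$ aggregations.

### B. DP Mechanism

Let $(\epsilon,\delta)$ be the privacy parameters, $q$ the sampling rate and $\alpha_l$ the calibration constants. The injected noises are independent centered Gaussian vectors, independent of the past. At a node in layer $l$, the covariance is
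$$\frac{\alpha_l^2q^2\Delta^2\,T\log(1/\delta)}{\epsilon^2}\,I_M .\tag{2}$$

The sensitivity $\Delta$ measures the change in the node's accumulated update when one record is replaced. As in [1], it counts the change in the gradients of the device that owns the record. That device has relative weight at most $1/P_l$. If gradients have norm at most $G$, each of its $K^t$ gradients changes by at most $2G$. Hence
$$\Delta\le 2h_tG/P_l .\tag{3}$$
We allow any deterministic values of $\Delta$ that satisfy (3).

## IV. Convergence Analysis

### A. Analysis Assumptions and Quantities

**Assumption 1.** *Each $\nabla F_j$ is $\beta$-Lipschitz, and every stochastic gradient has norm at most $G$.*

In [1], the variance of the stochastic gradients is also assumed to be at most $\sigma^2$. Our upper bounds do not use this.

For $1\le l\le L$, let $p_l^{\min}$ and $p_l^{\max}$ be the smallest and largest fractions of secure children among the insecure nodes of layer $l-1$. Set both to $1$ if there are no such nodes. Let $p_0^{\min}$ be $1$ if the cloud is secure and $0$ otherwise. The network constants of [1] are
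$$\mathcal A_l=\frac{p_l^{\max}\alpha_l^2}{P_l^2},\qquad
\mathcal B_l=\sum_{m=l}^{L-1}\mathcal A_m\prod_{i=l}^{m-1}\frac{1-p_i^{\min}}{s_i},\qquad
\mathcal C_l=\alpha_L^2\prod_{i=l}^{L-1}\frac{1-p_i^{\min}}{s_i}.\tag{4}$$

Let $K^{\min}$ and $K^{\max}$ be the smallest and largest $K^t$. We write $Q_t=\mathbb E\|\nabla F(w^{(t)})\|^2$ and define the *noise level*
$$\Gamma=\frac{8M(K^{\max})^2q^2\log(1/\delta)}{\epsilon^2}\,
\max_{1\le l\le L}\frac{(1-p_{l-1}^{\min})^2(\mathcal B_l+\mathcal C_l)}{s_{l-1}}.\tag{5}$$

### B. General Convergence Behavior of M²FDP

Theorem 1 of [1] takes
$$\eta^t=\frac{\gamma}{\sqrt{t+1}},\qquad 0<\gamma\le\frac1\beta\min\Big\{\frac1{K^{\max}},\frac1T\Big\},\tag{6}$$
and asserts that
$$\begin{aligned}
\frac1T\sum_{t=1}^TQ_t\le{}&
\underbrace{\frac{2\beta}{\sqrt{T+1}}\,\mathbb E\big[F(w^{(1)})-F(w^{(T+1)})\big]}_{(a_1)}
+\underbrace{\frac{K^{\max}\big(G^2(1+\frac1\beta)+\sigma^2\big)}{T}}_{(a_2)}\\
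&+\underbrace{\frac{8LM(K^{\max})^4q^2\log(1/\delta)}{\epsilon^2}\sum_{l=1}^L(1-p_{l-1}^{\min})^2(\mathcal A_l+\mathcal B_l+\mathcal C_l)}_{(b)} .
\end{aligned}\tag{7}$$
Sec. V shows that (7) is false. The corrected statement is as follows.

**Theorem 1 (Non-Convex).** *Let $r=K^{\max}/K^{\min}$ and $\lambda_T=\sqrt{T+1}\,\ln(T+1)/T$, so that $\lambda_T\le1$. Under Assumption 1 and the step sizes (6),*
$$\frac1T\sum_{t=1}^TQ_t\le
\frac{2\sqrt{T+1}}{\gamma K^{\min}T}\,\mathbb E\big[F(w^{(1)})-F(w^{(T+1)})\big]
+r\lambda_T\frac{K^{\max}G^2}{T}+r\lambda_TK^{\max}G^2\,\Gamma .\tag{8}$$

The three terms compare with those of (7) as follows.

- The first has a larger coefficient. For equal intervals $K^t$, Sec. V-A shows that this coefficient is optimal up to an absolute constant.
- The second is at most $r\lambda_T\,(a_2)$. For equal intervals, it is at most $(a_2)$ for every $T$.
- The third is at most $\lambda_TG^2\,(b)/L$, because $r\le K^{\max}$ and $L(K^{\max})^2\Gamma\le(b)$.

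Since $\lambda_T\to0$, the last two terms are at most $(a_2)+(b)$, exactly as printed, once $T$ is large in terms of $r$ and $G$.

Under (6), the first coefficient in (8) is at least $2\beta\sqrt{T+1}/K^{\min}$, so Theorem 1 does not imply convergence. For that, the step size must change.

**Corollary 1.** *Let Assumption 1 hold, and let $D>0$ satisfy $F(w^{(1)})-\inf F\le D$. Take $\eta^t=h/K^t$, where $h=\sqrt{2D/(\beta G^2T(1+T\Gamma))}$. Then*
$$\frac1T\sum_{t=1}^TQ_t\le2G\sqrt{2\beta D\Big(\frac1T+\Gamma\Big)} .\tag{9}$$

This recovers the qualitative conclusion of [1]: convergence at rate $\mathcal O(1/\sqrt T)$ to a gap set by the hierarchy, the trust model and the privacy level. For example, suppose the cloud is insecure. The maximum in (5) is $\alpha_1^2/(s_0P_1^2)$ if every intermediate server is secure, and $\alpha_L^2/s_{L-1}$ if none is.

### C. Proof Sketch and Key Intermediate Results

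For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. An induction up the tree reduces the trust model to one number.

**Lemma 1.** *Let $\nu_t=h_tG\sqrt{T\Gamma/2}\,/K^{\max}$. Every aggregation in round $t$ satisfies*
$$\sum_c\pi_c\|z_c\|_{L^2}\le\nu_t ,\tag{10}$$
*where $c$ ranges over the layer to which the models are aggregated.*

Now consider the weighted mean $L^2$ distance of the devices from $w^{(t)}$. It grows by at most $\eta^tG$ in a local step and by at most $\nu_t$ in an aggregation, whichever layer is involved. Applying smoothness to the mean model then gives the following.

**Lemma 2.** *Under Assumption 1, if $\beta h_t\le3/4$, then*
$$h_tQ_t\le2\,\mathbb E\big[F(w^{(t)})-F(w^{(t+1)})\big]+\beta h_t^2G^2(1+T\Gamma).\tag{11}$$

Theorem 1 and Corollary 1 both follow by summing (11) over $t$.

## V. Evaluation of the Bounds

### A. A Counterexample on Every Network

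Under (6), the step sizes of all local steps sum to at most $2K^{\max}/(\beta\sqrt T)$. A longer run therefore makes less progress, whereas (7) predicts more.

**Proposition 1.** *Fix any network, trust model and privacy parameters, and any aggregation schedule with $T\ge64(K^{\max})^2$. Let $\beta=1$ and $\sigma=G>0$, and let the step sizes satisfy (6). There are an initial model and a bounded nonnegative loss, satisfying all the assumptions of [1], for which*
$$Q_t\ge G^2/4\ \text{ for all }t,\qquad
\mathbb E\big[F(w^{(1)})-F(w^{(T+1)})\big]\le2\gamma K^{\max}\sqrt T\,G^2 .$$

In this example, $(a_1)\le4K^{\max}G^2/T\le4G^2/64$ and $(a_2)\le3G^2/64$. So (7) fails whenever $(b)\le G^2/8$. As $(b)$ does not involve $G$, this happens on every network for all large $G$. Replacing $(b)$ by $G^2(b)$ does not help, since the inequality then fails whenever $(b)\le1/8$.

Suppose the privacy term is at most $G^2/8$, and a coefficient $c\ge0$ in place of $2\beta/\sqrt{T+1}$ makes (7) true. The same estimates force
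$$c\ge\frac{5}{128\,\gamma K^{\max}\sqrt T}.$$
For equal intervals, this matches (8) up to an absolute constant.

The faulty step in [1] is the last one, where the bound for one round is divided by $\eta^tK^t/2$ and averaged. The loss decrease in round $t$ then has coefficient $2\sqrt{t+1}/(\gamma K^tT)$. Condition (6) bounds this from below, whereas an upper bound is needed. A factor $G^2$ is also lost from the privacy term in that step.

### B. Other Step Sizes

**Proposition 2.** *Consider one device attached to an insecure cloud, with $L=M=K^t=G=\beta=1$, equality in (3), and $0<\Gamma\le1$. Let the step sizes satisfy $\sum_t\eta^t\le2T\min_t\eta^t$. There are an initial model and a loss satisfying Assumption 1, with exact gradients, $F\ge0$ and $F(w^{(1)})=1$, such that $Q_t\ge\sqrt\Gamma/16$ for all $t$.*

The condition covers all constant step sizes. It also covers $\eta^t=\gamma/\sqrt{t+1}$ for every $\gamma>0$, because
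$$\sum_{t=1}^T\frac1{\sqrt{t+1}}\le2\big(\sqrt{T+1}-1\big)\le\frac{2T}{\sqrt{T+1}} .\tag{12}$$

With $\sigma=1$, the right side of (7) is here at most $2/\sqrt{T+1}+3/T+2\Gamma$. This is below $\sqrt\Gamma/16$ when $\Gamma<2^{-10}$ and $T$ is large. So no choice of $\gamma$ in terms of the stated constants makes (7) valid.

In the same setting, Corollary 1 gives the upper bound $4\sqrt\Gamma$ for $T\ge1/\Gamma$. Its square-root gap therefore has the optimal order among these schedules.

## VI. Conclusion and Future Work

The convergence theorem of [1] does not hold as stated. One inequality for a single round gives both a corrected theorem under the original step sizes and a convergent guarantee under tuned ones. Our examples settle the order of the first coefficient and of the gap as a function of $\Gamma$. They do not settle the best dependence of $\Gamma$ on the interval lengths or on the shape of the tree.

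## Appendix

### A. Preliminaries and Outline

Since $\nabla F$ is $\beta$-Lipschitz,
$$F(x+d)\le F(x)+\langle\nabla F(x),d\rangle+\tfrac\beta2\|d\|^2 .\tag{13}$$
For any vectors $u,v,a$,
$$2\langle u,v\rangle\ge\|a\|^2-\|u-a\|^2-\|v-a\|^2 ,\tag{14}$$
because the left side minus the right side equals $\|u+v-a\|^2$. All expectations below are finite, since gradients are bounded and the noise is Gaussian.

Appendices B and C prove the upper bounds. Appendix D proves the propositions and is independent of them.

### B. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* By (6), $\beta h_t\le1/\sqrt2<3/4$, so Lemma 2 applies. Also,
$$h_t\ge\frac{\gamma K^{\min}}{\sqrt{T+1}},\qquad\sum_{t=1}^Th_t^2\le(\gamma K^{\max})^2\ln(T+1).$$
Sum (11) over $t$ and divide by $T\gamma K^{\min}/\sqrt{T+1}$. The loss differences telescope to the first term of (8). The remainder is at most $r\lambda_T\,\beta\gamma K^{\max}G^2(1+T\Gamma)$, and $\beta\gamma\le1/T$ gives (8). Finally, $\lambda_T\le1$ is the inequality $\ln x\le\sqrt x-1/\sqrt x$ at $x=T+1$. ∎

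*Proof of Corollary 1.* The right side of (9) equals $2\beta hG^2(1+T\Gamma)$. If $\beta h>3/4$, it exceeds $G^2\ge Q_t$ and there is nothing to prove. Otherwise, summing (11) with $h_t=h$ gives
$$\frac1T\sum_{t=1}^TQ_t\le\frac{2D}{Th}+\beta hG^2(1+T\Gamma)=2\beta hG^2(1+T\Gamma).\qquad∎$$

### C. Proofs of Lemmas

*Proof of Lemma 1.* Put $\tau^2=4Mq^2T\log(1/\delta)\,h_t^2G^2/\epsilon^2$. By (2) and (3), noise injected in layer $l$ has second moment at most $\tau^2\alpha_l^2/P_l^2$. By (4), the numbers $X_l=\mathcal B_l+\mathcal C_l$ satisfy
$$X_L=\alpha_L^2,\qquad X_l=\mathcal A_l+(1-p_l^{\min})X_{l+1}/s_l\quad(l<L).$$

We show by downward induction on $l$ that every insecure $c\in\mathcal S_{l-1}$ has
$$\mathbb E\|z_c\|^2\le\tau^2X_l/s_{l-1}.\tag{15}$$
The vector $z_c$ is the average of $n\ge s_{l-1}$ independent centered vectors, one from each child. So $n\,\mathbb E\|z_c\|^2$ is the average of their second moments. The secure children contribute at most $\tau^2\mathcal A_l$ to this average. If $l=L$, there are no other children, and $\mathcal A_L=X_L$. If $l<L$, the insecure children contribute at most $(1-p_l^{\min})\tau^2X_{l+1}/s_l$ by induction. This proves (15).

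The insecure nodes of layer $l-1$ have total weight at most $1-p_{l-1}^{\min}$. For $l=1$, this is the definition. For $l>1$, they have insecure parents, and each such parent gives them at most that fraction of its weight. Since $z_c=0$ at secure nodes, (15) and (5) give
$$\sum_{c\in\mathcal S_{l-1}}\pi_c\|z_c\|_{L^2}\le(1-p_{l-1}^{\min})\,\tau\sqrt{X_l/s_{l-1}}\le\nu_t .\qquad∎$$

*Proof of Lemma 2.* Drop the index $t$ from $\eta^t,K^t,h_t,\nu_t$. Through the round, follow the two quantities
$$\bar x=\sum_j\pi_jx_j,\qquad R=\sum_j\pi_j\|x_j-w^{(t)}\|_{L^2}.$$
The mean $\bar x$ starts at $w^{(t)}$ and ends at $w^{(t+1)}$.

*Drift.* Initially $R=0$. By the triangle inequality, a local step increases $R$ by at most $\eta G$. By (1) and (10), an aggregation increases it by at most $\nu$. Its value just before the $k$th local step therefore satisfies
$$R_k\le(k-1)(\eta G+\nu).\tag{16}$$

*Aggregations.* By (1), an aggregation adds $\sum_c\pi_cz_c$ to $\bar x$. This vector is centered, independent of the past, and of $L^2$ norm at most $\nu$. By (13), $\mathbb EF(\bar x)$ increases by at most $\beta\nu^2/2$.

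*Local steps.* Just before step $k$, put $u=\nabla F(\bar x)$ and $v=\sum_j\pi_j\nabla F_j(x_j)$. By smoothness and the triangle inequality, both are within $L^2$ distance $\beta R_k$ of $a=\nabla F(w^{(t)})$. The step moves $\bar x$ by a vector of norm at most $\eta G$ and conditional mean $-\eta v$. By (13) and (14), the change in $\mathbb EF(\bar x)$ is at most
$$-\eta\,\mathbb E\langle u,v\rangle+\tfrac\beta2\eta^2G^2\le-\tfrac\eta2Q_t+\eta\beta^2R_k^2+\tfrac\beta2\eta^2G^2 .$$

*Summation.* Adding the $K$ local steps and at most $K+1$ aggregations gives
$$hQ_t\le2\,\mathbb E\big[F(w^{(t)})-F(w^{(t+1)})\big]+\beta K\eta^2G^2+\beta(K+1)\nu^2+2\eta\beta^2\sum_{k=1}^KR_k^2 .$$
By (16) and $\sum_{k=1}^K(k-1)^2\le K^2(K-1)/3$, the last term is at most
$$\tfrac43\beta h\cdot\beta K(K-1)(\eta^2G^2+\nu^2)\le\beta K(K-1)(\eta^2G^2+\nu^2).$$
The three error terms thus total at most $\beta h^2G^2+\beta(K^2+1)\nu^2$. Since $(K^2+1)\nu^2\le2(K^{\max})^2\nu^2=h^2G^2T\Gamma$, we obtain (11). ∎

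### D. Proofs of Propositions 1 and 2

For $g,b>0$, give every data point the loss
$$f_{g,b}(w)=\frac{g^2}{b}\Big(1+\sin\frac{bw_1}{g}\Big),$$
where $w_1$ is the first coordinate of $w$, and start at $w^{(1)}=0$. Then $F=f_{g,b}$ is bounded, nonnegative and $b$-smooth. Its stochastic gradients are exact and have norm at most $g$.

Put $H=\sum_{t=1}^Th_t$. The model $w^{(t)}$ is the sum of the earlier increments of $\sum_j\pi_jx_j$. The local steps contribute a vector of norm at most $gH$, and by (1) the aggregations contribute a centered Gaussian vector. So $bw_1^{(t)}/g=Z+e$, where $|e|\le bH$ and $Z$ is a centered Gaussian variable, possibly zero.

We have $\mathbb E\sin Z=0$ and $\mathbb E\cos^2Z=\frac12\big(1+\exp(-2\operatorname{Var}Z)\big)\ge\frac12$. Both $\sin$ and $\cos^2$ are $1$-Lipschitz. Whatever the noise variances, it follows that
$$Q_t\ge g^2\big(\tfrac12-bH\big),\qquad\mathbb E\big[F(w^{(1)})-F(w^{(T+1)})\big]\le g^2H .\tag{17}$$

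*Proof of Proposition 1.* Take $g=G$ and $b=1$. By (6) and (12),
$$H\le2\gamma K^{\max}\sqrt T\le2K^{\max}/\sqrt T\le1/4 .$$
Both claims follow from (17). ∎

*Proof of Proposition 2.* Put $m=\sqrt\Gamma/16$.

*Small steps.* Suppose $T\min_t\eta^t\le1/(2\sqrt\Gamma)$, so that $H\le1/\sqrt\Gamma$. Take $g^2=b=\sqrt\Gamma/4$. Then $bH\le1/4$, and (17) gives $Q_t\ge g^2/4=m$.

*Large steps.* Otherwise, take $g=b=1$, so that $Q_t=\mathbb E\cos^2w^{(t)}$ and $Q_1=1\ge m$. Assume $Q_t\ge m$, and write $\eta=\eta^t$. Then
$$w^{(t+1)}=y+Z,\qquad y=w^{(t)}-\eta\cos w^{(t)},$$
where $Z$ is a centered Gaussian variable independent of $y$. By (2), (3) and (5),
$$2\operatorname{Var}Z=\Gamma T\eta^2\ge\sqrt\Gamma\,\eta/2=8m\eta .$$

Since $|\cos y|\ge\max\{1-\eta,0\}\,|\cos w^{(t)}|$, we have $\mathbb E\cos^2y\ge(1-2\eta)m$. Using $\frac12-m\ge\frac14$, we get
$$\begin{aligned}
\tfrac12-Q_{t+1}&=\big(\tfrac12-\mathbb E\cos^2y\big)\exp(-2\operatorname{Var}Z)\\
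&\le\big(\tfrac12-m+2m\eta\big)\exp(-8m\eta)\\
&\le\big(\tfrac12-m\big)(1+8m\eta)\exp(-8m\eta)\le\tfrac12-m .
\end{aligned}$$
Thus $Q_{t+1}\ge m$, which completes the induction. In both cases $F(w^{(1)})=g^2/b=1$ and $g,b\le1$, as required. ∎
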